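\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Recovery of signal sequences under a cumulative RIP condition without prior support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for weighted $l_1$ minimization usually start from a given support estimate and a sensing matrix with the restricted isometry property (RIP). We show that for sequences of sparse signals neither is needed. We assume a cumulative RIP: on each set of $tk$ columns, the amounts by which the isometry constants of the successive matrices exceed $\delta$ add up to at most $b$. Suppose that $\delta<\sqrt{(t-1)/t}$ and that these parameters and bounds on the noise are known. Then a causal decoder stably recovers all but $O((b+1)(1+D/k))$ members of every sequence of $k$-sparse signals in $\R^N$ whose supports gain $D$ indices in total. The guarantee is deterministic, and the amplitudes are arbitrary. With high probability, up to $e^{cn}$ independent Gaussian matrices with $n\ge12k$ rows satisfy the hypothesis with $b=O(1+k\log(eN/k)/n)$. Conversely, if $N/k$ is large, $n\le ck\log(N/k)$ and the sequence is long enough, then for all normalized matrices every decoder loses $\Omega((k+D)\log(N/k)/n)$ signals in the worst case. For $t\ge4/3$ and large $k$, the bound on $\delta$ is sharp for the recursion on which our decoder is built.
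\end{abstract}

\section{Introduction}

Compressed sensing asks how a vector $x\in\R^N$ with at most $k$ nonzero entries can be reconstructed from $y=Ax+z$, where $A\in\R^{n\times N}$ has few rows and $z$ is noise. A standard answer is the program
\begin{align}\label{wl1}
\underset{x\in\R^N}{\rm minimize}\quad \|x\|_{1,w}=\sum_i w(i)|x(i)|
\quad\text{subject to}\quad \|y-Ax\|_2\le\eta .
\end{align}
Equal weights give ordinary $l_1$ minimization. Its analysis rests on the following notion of Cand\`es and Tao \cite{CT}.

\begin{Definition}
For a set $U$ of columns put $\Delta_U(A)=\|A_U^TA_U-I\|_{2\to2}$. The restricted isometry constant of order $s$ is $\delta_s=\max_{|U|\le\lceil s\rceil}\Delta_U(A)$.
\end{Definition}

Cai and Zhang \cite{CZ} proved that $\delta_{tk}<\sqrt{(t-1)/t}$ suffices for stable recovery, and that this bound is sharp for $l_1$ minimization when $t\ge4/3$. If an estimate of the support is available, one can lower the weights on it, as in Vaswani and Lu \cite{VL} and Friedlander et al.\ \cite{FMSY}. Chen and Li \cite{CL} extended the Cai--Zhang theorem to this setting. Their condition is weaker when more than half of the estimate is correct.

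The application that motivates \cite{VL,CL} is a time sequence of frames
\begin{align}\label{model}
y_j=A_jx_j+z_j,\qquad j=1,2,\ldots,
\end{align}
in which the support of $x_j$ changes slowly and the past supplies the estimate. The static theorems leave two difficulties here. First, they assume an accurate estimate, whereas the decoder must create and maintain one. Second, they require the RIP of each $A_j$. For any fixed constant below one this forces $n$ to be of order at least $k\log(N/k)$, which is the order needed with no estimate at all.

Zhan and Vaswani \cite{ZV} proved stability over time for recursive decoders. They assume the RIP in each frame, an accurate first frame, and lower bounds on the size or growth rate of new entries. See \cite{VZ} for a survey and \cite{CBR} for reweighted $l_1$ filters.

A support that never changes gives the joint sparsity model of Baron et al.\ \cite{BDW}. There a worst-case analysis shows no gain from having many frames, and the theory turned to random amplitudes \cite{ER,HB}. Ramesh, Murthy and Tyagi \cite{RMT} allow deterministic amplitudes, provided they have bounded ratio and are chosen independently of the Gaussian matrices. The closest uniform result that we know is due to Maly and Palzer \cite{MP}. It uses $O(k)$ one-bit measurements for each of $\log(eN/k)$ signals with a common support and equal norms, and achieves a fixed relative error in aggregate.

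In this paper we obtain a worst-case gain for arbitrary amplitudes and moving supports, at the price of giving up a few frames. We let each set of columns be badly conditioned occasionally.

\begin{Definition}\label{crip}
A family $(A_j)_{j\in I}$ satisfies the \emph{cumulative RIP} of order $s$ with constant $\delta\in[0,1)$ and defect $b\ge0$ if
\begin{align}\label{cum}
\sum_{j\in I}\big(\Delta_U(A_j)-\delta\big)_+\le b
\qquad\text{whenever } |U|\le\lceil s\rceil .
\end{align}
\end{Definition}

For $b=0$ this says that $\delta_s\le\delta$ for each matrix. For $b>0$ every single matrix may violate the RIP, since the bad sets can differ from frame to frame. The definition is a metric analogue of the subspace designs of Guruswami and Xing \cite{GX}. Conditions averaged over frames, for a given support, also appear in \cite{HB}.

Our main result is that the Cai--Zhang bound $\delta<\sqrt{(t-1)/t}$ remains sufficient under (\ref{cum}), if the noise levels are known. The loss is $O(b+1)$ frames, plus $O(b+1)$ more for every $k$ indices that enter the support. In particular, one fixed sequence of matrices with $12k$ rows serves all signal and noise sequences, including those chosen with knowledge of every matrix. For Gaussian matrices below the static sampling rate, the number of lost frames has the optimal order.

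The method is weighted $l_1$ minimization with a simple rule for the weights: after each frame, subtract the squared dual certificate from the squared weights. An index joins the support estimate when its weight reaches zero. This is dual ascent in the sense of primal-dual covering algorithms \cite{BN}, applied to the dual constraints of mixed $l_2/l_1$ minimization. We show that the estimate never reaches size $tk$ while the support stays fixed. Since the estimate only grows, a single set $U$ then contains the errors of all frames. This is why (\ref{cum}) is enough.

Section \ref{S2} collects notation and known tools. Section \ref{S3} describes the decoders and states the results, and Section \ref{S4} contains the proofs.

\section{Preliminaries}\label{S2}

We write $x(i)$ for the entries of $x$, and $x_U$ for $x$ with its entries outside $U$ set to zero. The matrix $A_U$ consists of the columns indexed by $U$, and $a_+=\max\{a,0\}$. A \emph{window} is a finite interval of frames. Suppose that $\supp(x_j)\subseteq S_j$ with $|S_j|\le k$. The \emph{drift} in a window $I$ is
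$$D(I)=\sum_{j:\ j-1,\,j\in I}|S_j\setminus S_{j-1}| .$$

The cumulative RIP passes to subfamilies, smaller orders and larger defects. It has two immediate consequences.

\begin{Lemma}\label{count}
Assume (\ref{cum}) and let $|U|\le\lceil s\rceil$.
\begin{description}
\item[{\rm (1)}] For $\theta>0$, at most $b/\theta$ frames have $\Delta_U(A_j)>\delta+\theta$.
\item[{\rm (2)}] If $J\subseteq I$ and $\|\lambda_j\|_2\le1$, then $\sum_{j\in J}\|(A_j^T\lambda_j)_U\|_2^2\le2|J|+b$.
\end{description}
\end{Lemma}

The next lemma is a form of the Kantorovich inequality. It follows from $G^2+(1-\delta^2)I\preceq2G$ and the inequality of arithmetic and geometric means.

\begin{Lemma}\label{kant}
If $G$ is symmetric and $\|G-I\|_{2\to2}\le\delta<1$, then
$$\sqrt{1-\delta^2}\,\|h\|_2\|Gh\|_2\le\langle h,Gh\rangle\qquad\text{for all }h.$$
\end{Lemma}

We also use two standard estimates for random matrices.

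\begin{Lemma}[\cite{DS}, Theorem II.13; \cite{Tr}, Theorem 1.4]\label{rmt}
Let $s>0$.
\begin{description}
\item[{\rm (1)}] Let $G\in\R^{n\times K}$, $K\le n$, have independent $N(0,1/n)$ entries. With probability at least $1-2e^{-ns^2/2}$, all its singular values are within $\sqrt{K/n}+s$ of $1$.
\item[{\rm (2)}] Let $X_r$ be independent centered symmetric $K\times K$ matrices with $\|X_r\|\le R$ and $\|\sum_r\mathbb EX_r^2\|\le R$. Then
$$\mathbb P\Big(\Big\|\sum_rX_r\Big\|\ge s\Big)\le2K\exp\Big(-\frac{s^2}{R(2+2s/3)}\Big).$$
\end{description}
\end{Lemma}

For comparison we recall the two static theorems, in the case of a $k$-sparse $x$ and $\|z\|_2\le\eta$. Neither is used in our proofs.

\begin{Theorem}[\cite{CZ}]
If $t>1$ and $\delta_{tk}<\sqrt{(t-1)/t}$, then (\ref{wl1}) with equal weights recovers $x$ with error $O(\eta)$.
\end{Theorem}

\begin{Theorem}[\cite{CL}]
Let $|\widetilde T|=\rho k$ and $|\widetilde T\cap\supp(x)|=\alpha\rho k$. Use the weight $\omega\in[0,1)$ on $\widetilde T$ and the weight $1$ elsewhere. Put $\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho}$ and $d=1+\rho(1-2\alpha)_+$. If $t>d$ and $\delta_{tk}<\sqrt{(t-d)/(t-d+\gamma^2)}$, then (\ref{wl1}) recovers $x$ with error $O(\eta)$.
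\end{Theorem}

\section{Main results}\label{S3}

We begin with the basic recursion. Fix $W>0$ and tolerances $\eta_j>0$, and start from $w_1(i)=\sqrt W$ for all $i$. In frame $j$ compute
\begin{align}\label{prog}
\widehat x_j\in\underset{x\in\R^N}{\rm argmin}\ \ \|x\|_{1,w_j}+\big(\|y_j-A_jx\|_2-\eta_j\big)_+ .
\end{align}
A minimizer exists, because the objective is continuous and coercive once the coordinates of weight zero have been minimized out. Let $r_j=y_j-A_j\widehat x_j$. If $\|r_j\|_2\le\eta_j$, then $\widehat x_j$ solves (\ref{wl1}). Program (\ref{prog}) is a variant of the square-root lasso \cite{BCW}.

The optimality conditions give a multiplier $\lambda_j$ and a certificate $v_j=A_j^T\lambda_j$ such that
\begin{align}
&|v_j(i)|\le w_j(i),\qquad v_j(i)\widehat x_j(i)=w_j(i)|\widehat x_j(i)|\quad\text{for all }i,\label{kkt1}\\
&\lambda_j=\tau_j\frac{r_j}{\|r_j\|_2},\quad 0\le\tau_j\le1,\quad
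\tau_j=\begin{cases}0,&\|r_j\|_2<\eta_j,\\ 1,&\|r_j\|_2>\eta_j,\end{cases}\label{kkt2}
\end{align}
where $\lambda_j=0$ if $r_j=0$. The new weights are defined by
\begin{align}\label{upd}
w_{j+1}(i)^2=w_j(i)^2-v_j(i)^2 ,
\end{align}
and the support estimate is $\widetilde T_j=\{i:w_j(i)=0\}$. By (\ref{kkt1}) and (\ref{upd}),
\begin{align}\label{nest}
\widetilde T_j\cup\supp(\widehat x_j)\subseteq\widetilde T_{j+1}.
\end{align}
All statements below hold for every choice of minimizers and multipliers.

Now let $t>1$ and
\begin{align}\label{cond}
0\le\delta<\sqrt{\frac{t-1}{t}} .
\end{align}
This means that $1/(1-\delta^2)<t$. We may therefore fix $\theta\in(0,1-\delta)$, depending only on $t$ and $\delta$, with
\begin{align}\label{kappa}
\kappa:=\frac{(1+3\theta)^2}{(1-\theta^2)(1-(\delta+\theta)^2)}<t .
\end{align}
Put $c_\theta=(1-\theta^2)(1-\delta-\theta)$. Given real numbers $k\ge1$, $b\ge0$ and noise levels $\varepsilon_j>0$, we denote by $\mathcal D(k,t,\delta,b)$ the recursion with
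\begin{align}\label{par}
\eta_j=\frac{\varepsilon_j}{\theta},\qquad W=\frac{3B}{(t-\kappa)k},\qquad\text{where } B=1+b+\frac b\theta .
\end{align}

\begin{Theorem}\label{T1}
Let $A_1,\ldots,A_L$ satisfy the cumulative RIP of order $tk$ with defect $b$ and a constant $\delta$ obeying (\ref{cond}). Let $x_1,\ldots,x_L$ be supported in a common set $S$ with $|S|\le k$. Suppose that $\|y_j-A_jx_j\|_2\le\varepsilon_j$ for all but at most $b$ frames. Then $\mathcal D(k,t,\delta,b)$ satisfies $|S\cup\widetilde T_{L+1}|<tk$, and
$$\|\widehat x_j-x_j\|_2\le C_0\,\varepsilon_j$$
for all but at most $C_1(b+1)$ frames, where
\begin{align}\label{const}
C_0=\frac{1+1/\theta}{\sqrt{1-\delta-\theta}},\qquad
C_1=\Big(1+\frac1\theta\Big)\Big(1+\frac{3}{(t-\kappa)c_\theta}\Big).
\end{align}
\end{Theorem}

\begin{Remark}
The number of lost frames does not depend on $L$, on the amplitudes or on the noise levels. Each recovered frame is accurate at its own noise level, however large the other frames are. For noiseless data the $\varepsilon_j$ may be taken as small as desired.
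\end{Remark}

\begin{Remark}\label{Rcomp}
Compressible signals with a common envelope are also covered. Let $k$ be an integer, let $|x_j(i)|\le u(i)$ for all $i$ and $j$, and let $S$ index the $k$ largest entries of $u$. Suppose that a number $\sigma\ge\|u_{S^c}\|_2+\|u_{S^c}\|_1/\sqrt k$, $\sigma>0$, is known. Run the recursion with $2b$ in place of $b$ and with noise levels $\varepsilon_j+2\sigma$. Under the other hypotheses of Theorem \ref{T1}, the error is at most $C_0(\varepsilon_j+2\sigma)+\sigma$ in all but $C_1(2b+1)$ frames.
\end{Remark}

When the support moves, the estimate must sometimes be discarded, as in flush-when-full paging \cite{KMRS}. The difficulty is to notice when. An outdated estimate can have almost $tk$ elements, and (\ref{cum}) says nothing about its union with the new support. It could therefore keep explaining the data wrongly. We solve this by passing the outputs through a second copy of the recursion, whose sensing matrix is the identity.

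Given (\ref{cond}), fix $\mu>1$ with $\mu^2<t(1-\delta^2)$ and put $t'=t/\mu^2$. Then $(t',\delta)$ also satisfies (\ref{cond}). Let $C_0,C_1$ be the constants (\ref{const}) for $(t',\delta)$, and let $C_0',C_1'$ be those for $(\mu,0)$. Set
$$b_1=C_1(b+1),\qquad b_2=C_1'(b_1+1),\qquad M=b_2+2b,\qquad E=1+2C_0C_0' .$$
In frame $j$ the \emph{tracking decoder} does the following.
\begin{enumerate}
\item It performs one step of $\mathcal D(\mu k,t',\delta,b)$ with matrix $A_j$, data $y_j$ and noise level $\varepsilon_j$. This gives $\widehat x_j$.
\item It performs one step of $\mathcal D(\mu k,\mu,0,b_1)$ with the identity matrix, data $\widehat x_j$ and noise level $C_0\varepsilon_j$. The result $x_j^*$ is the output. Let $V$ be the updated support estimate of this second recursion.
\item It records a \emph{miss} if $\|y_j-A_jx_j^*\|_2>E\varepsilon_j$. If $|V|>\mu^2k$, or if there have been more than $M$ misses since the last restart, it restarts both recursions from their initial weights.
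\end{enumerate}
The decoder is causal. It solves two convex programs per frame and carries only two weight vectors and a counter to the next frame.

\begin{Theorem}\label{T2}
Assume (\ref{cond}). There is a constant $C$, depending only on $t$ and $\delta$, with the following property. Let $I$ be any window such that
\begin{description}
\item[{\rm (1)}] $(A_j)_{j\in I}$ satisfies the cumulative RIP of order $tk$ with constant $\delta$ and defect $b$;
\item[{\rm (2)}] $\supp(x_j)\subseteq S_j$ and $|S_j|\le k$ for $j\in I$;
\item[{\rm (3)}] $\|z_j\|_2\le\varepsilon_j$ for all but at most $b$ frames of $I$.
\end{description}
Then the tracking decoder satisfies $\|x_j^*-x_j\|_2\le C\varepsilon_j$ for all but at most
$$C(b+1)\Big(1+\frac{D(I)}{k}\Big)$$
frames of $I$.
\end{Theorem}

\begin{Remark}
Nothing is assumed about the frames before $I$. Thus the decoder starts without prior information and recovers from an arbitrarily corrupted past. It does not need to know the drift. It does need $k,t,\delta,b$ and the $\varepsilon_j$, and it need not detect every lost frame.
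\end{Remark}

The next result shows that the cumulative RIP needs only about as many rows as recovery on a known support. Here $k$ is an integer, and $c,C$ are absolute constants that we have not optimized.

\begin{Theorem}\label{T3}
Let $N\ge3k$, and draw $A_1,\ldots,A_L\in\R^{n\times N}$ independently.
\begin{description}
\item[{\rm (1)}] Suppose that the entries are independent $N(0,\frac4{5n})$ variables, $n\ge12k$ and $L\le e^{cn}$. With probability at least $1-e^{-n}$, the cumulative RIP of order $3k$ holds with
$$\delta=0.81<\sqrt{2/3},\qquad b=C\Big(1+\frac kn\log\frac{eN}k\Big).$$
\item[{\rm (2)}] Let $\Phi$ be an orthogonal $N\times N$ matrix whose entries have modulus at most $\Gamma/\sqrt N$. Suppose that the rows of $A_j$ are independent, uniformly chosen rows of $\sqrt{N/n}\,\Phi$, and that $n\ge20\Gamma^2k\log(4kL)$. With probability at least $1-e^{-k}$, the cumulative RIP of order $2k$ holds with
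$$\delta=\tfrac12,\qquad b=C\,\frac{\Gamma^2k^2}{n}\log\frac{eN}k .$$
\end{description}
On either event, repeat the matrices with period $L$. Then, simultaneously for all sequences of $k$-sparse signals, all noise with $\|z_j\|_2\le\varepsilon_j$ and all windows $I$, the tracking decoder has error at most $C\varepsilon_j$ in all but
$$C(b+1)\Big(1+\frac{D(I)}k+\frac{|I|}L\Big)$$
frames of $I$.
\end{Theorem}

\begin{Remark}
With $n=12k$ Gaussian rows and a fixed support, only $O(\log(eN/k))$ of the first $L$ frames are lost. Suppose instead that at most $s$ indices enter per frame and that $12k\le n\le k\log(eN/k)$. Then the long-run fraction of lost frames is $O(s\log(eN/k)/n+b/L)$. Part (2) covers subsampled Hadamard and cosine transforms. We do not claim that its defect is optimal.
\end{Remark}

We turn to optimality. In the next theorem a decoder is any function of all the data, so it need not be causal or efficient.

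\begin{Theorem}\label{T4}
Let $k$ be a positive integer and $C\ge1$. Call frame $j$ lost if its error exceeds $C\varepsilon_j$.
\begin{description}
\item[{\rm (1)}] Let $N\ge1024k$ and $\varepsilon_j=1/(4C)$, and suppose that
$$\ell:=\Big\lfloor\frac{k\log(N/4k)}{4n\log(25C)}\Big\rfloor\ge1 .$$
Let $q$ be a positive integer. Consider any window of at least $q\ell$ frames whose matrices have $n$ rows and satisfy $\|A_j\|_F^2\le2N$. For every decoder there are $k$-sparse signals with drift at most $(q-1)k$, and noise with $\|z_j\|_2\le\varepsilon_j$, for which at least $q\ell/8$ frames are lost.
\item[{\rm (2)}] Let $|U|\le2k$. Suppose that in $m$ frames there is a unit vector $h_j$ supported in $U$ with $\|A_jh_j\|_2<1/C$. Then every decoder loses at least $m/2$ frames for some signals with a common support of size at most $k$ and some noise with $\|z_j\|_2\le\varepsilon_j$.
\end{description}
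\end{Theorem}

\begin{Remark}
Let $12k\le n\le ck\log(N/k)$ and take a window whose length lies between $q\ell$ and $qL$. For drift at most $(q-1)k$, Theorem \ref{T3}(1) and Theorem \ref{T4}(1) then agree up to a constant factor. Theorem \ref{T4}(2) shows that every decoder needs some limit on how often a set of columns is badly conditioned. It also shows that half of all frames can be lost when $n<2k\le N$. So $12k$ is within a factor of six of the smallest possible number of rows.
\end{Remark}

Finally, the basic recursion cannot tolerate a larger $\delta$, even with defect zero.

\begin{Theorem}\label{T5}
Let $t\ge4/3$ and $\epsilon>0$. For all sufficiently large $k$ there are a matrix $A$ with $\delta_{tk}<\sqrt{(t-1)/t}+\epsilon$ and a nonzero $k$-sparse $x$ with the following property. If $A_j=A$ and $y_j=Ax$ for all $j$, then for every choice of $W$ and $\eta_j$, every $\widehat x_j$ produced by (\ref{prog})--(\ref{upd}) vanishes on $\supp(x)$.
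\end{Theorem}

\section{Proofs}\label{S4}

The key estimate concerns a single frame, so we drop the index $j$. It says that the true support receives a definite share of the certificate.

\begin{Lemma}\label{key}
Let $y=Ax+z$ with $\supp(x)\subseteq S$ and $\|z\|_2\le\theta\eta$. Let $\widehat x$, $\lambda$ and $v=A^T\lambda$ satisfy (\ref{kkt1}) and (\ref{kkt2}). If $U\supseteq S\cup\supp(\widehat x)$ and $\Delta_U(A)\le\delta+\theta$, then
\begin{align}\label{share}
\|v_S\|_2^2\ge c_\theta\|\lambda\|_2^2,\qquad \|v_U\|_2^2\le\kappa\|v_S\|_2^2 .
\end{align}
\end{Lemma}

\begin{proof}
We may assume that $\lambda\ne0$. Put $h=x-\widehat x$ and $\delta'=\delta+\theta$. By (\ref{kkt2}), the residual $r=Ah+z$ satisfies $\|r\|_2\ge\eta$. Hence $\|r-Ah\|_2\le\theta\|r\|_2$. So $Ah\ne0$, and the angle between $r$ and $Ah$ is acute with sine at most $\theta$. The unit vectors $u=r/\|r\|_2$ and $u'=Ah/\|Ah\|_2$ therefore satisfy
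$$\langle u,u'\rangle\ge\sqrt{1-\theta^2},\qquad\|u-u'\|_2\le\sqrt2\,\theta .$$
Let $g=A^Tu$, so that $v=\|\lambda\|_2\,g$. Let $a=\|Ah\|_2/\|h\|_2$. Since $h$ is supported in $U$, we have $a\ge\sqrt{1-\delta'}$.

For $i\notin S$, (\ref{kkt1}) gives $g(i)h(i)=-g(i)\widehat x(i)\le0$. Thus
$$\|g_S\|_2\|h\|_2\ge\langle g,h\rangle=\langle u,Ah\rangle\ge\sqrt{1-\theta^2}\,\|Ah\|_2 ,$$
that is,
\begin{align}\label{gS}
\|g_S\|_2\ge a\sqrt{1-\theta^2}.
\end{align}
This proves the first inequality in (\ref{share}).

Lemma \ref{kant} with $G=A_U^TA_U$ gives $\|A_U^Tu'\|_2\le a/\sqrt{1-\delta'^2}$. Moreover,
$$\|A_U\|_{2\to2}\le\sqrt{1+\delta'}=\frac{(1+\delta')\sqrt{1-\delta'}}{\sqrt{1-\delta'^2}}\le\frac{2a}{\sqrt{1-\delta'^2}} .$$
It follows that
$$\|g_U\|_2\le\|A_U^Tu'\|_2+\|A_U\|_{2\to2}\|u-u'\|_2\le\frac{(1+3\theta)\,a}{\sqrt{1-\delta'^2}} .$$
Together with (\ref{gS}) and (\ref{kappa}), this proves the second inequality.
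\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By (\ref{upd}), for all $i$ and $j$,
\begin{align}\label{budget}
\sum_{l\le j}v_l(i)^2\le W,\qquad\text{with equality exactly when }i\in\widetilde T_{j+1}.
\end{align}
In particular,
\begin{align}\label{budgetS}
\sum_{j=1}^L\|(v_j)_S\|_2^2\le kW .
\end{align}
For a set $U$, call frame $j$ \emph{$U$-bad} if $\|y_j-A_jx_j\|_2>\varepsilon_j$ or $\Delta_U(A_j)>\delta+\theta$. Let $K=\lceil tk\rceil$. If $|U|\le K$, then Lemma \ref{count}(1) shows that at most $b+b/\theta=B-1$ frames are $U$-bad.

We first bound the size of the estimate. Initially $|S\cup\widetilde T_1|\le k<K$. Suppose that $|S\cup\widetilde T_{L+1}|\ge K$, and let $p$ be the first frame with $|S\cup\widetilde T_{p+1}|\ge K$. Choose $U$ with
$$S\cup\widetilde T_p\subseteq U\subseteq S\cup\widetilde T_{p+1},\qquad|U|=K .$$
Let $J$ consist of $p$ and the $U$-bad frames before $p$. Then $|J|\le B$.

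If $j<p$, then $\supp(\widehat x_j)\subseteq U$ by (\ref{nest}). So for $j\le p$ outside $J$, Lemma \ref{key} gives
$$\|(v_j)_{U\setminus S}\|_2^2\le(\kappa-1)\|(v_j)_S\|_2^2 .$$
For the frames in $J$ we use Lemma \ref{count}(2). Every index in $U\setminus S$ belongs to $\widetilde T_{p+1}$. Hence (\ref{budget}) and (\ref{budgetS}) yield
\begin{align*}
(t-1)kW\le|U\setminus S|\,W=\sum_{j\le p}\|(v_j)_{U\setminus S}\|_2^2
\le(\kappa-1)kW+2B+b .
\end{align*}
Thus $(t-\kappa)kW\le2B+b<3B$, contrary to (\ref{par}). We conclude that $|S\cup\widetilde T_{L+1}|\le K-1<tk$.

Next we count the lost frames. Take $U=S\cup\widetilde T_{L+1}$. By (\ref{nest}), this set contains the support of every $\widehat x_j-x_j$. Let $j$ be a frame that is not $U$-bad.

If $\|r_j\|_2>\eta_j$, then $\|\lambda_j\|_2=1$, and Lemma \ref{key} gives $\|(v_j)_S\|_2^2\ge c_\theta$. By (\ref{budgetS}) there are at most $kW/c_\theta$ such frames. If $\|r_j\|_2\le\eta_j$, then
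$$\sqrt{1-\delta-\theta}\,\|\widehat x_j-x_j\|_2\le\|A_j(\widehat x_j-x_j)\|_2\le\eta_j+\varepsilon_j ,$$
which is the asserted error bound. The number of exceptions is at most $B+kW/c_\theta$. Since $B\le(1+1/\theta)(b+1)$, this is at most $C_1(b+1)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{Rcomp}]
Split $S^c$ into blocks $T_1,T_2,\ldots$ of $k$ indices, the last possibly smaller, in decreasing order of $u$. Since $\|u_{T_{l+1}}\|_2\le\|u_{T_l}\|_1/\sqrt k$, the numbers $p_l=\|u_{T_l}\|_2/\sigma$ have sum at most $1$. By the triangle and Cauchy--Schwarz inequalities,
$$\|A_j(x_j)_{S^c}\|_2\le\sigma\sum_lp_l\sqrt{1+\Delta_{T_l}(A_j)}\le\sigma\sqrt{2+e_j},$$
where $e_j=\sum_lp_l(\Delta_{T_l}(A_j)-\delta)_+$. Now $\sum_je_j\le b$, so $e_j\le2$ in all but $b$ frames. Apply Theorem \ref{T1} to the signals $(x_j)_S$, and use $\|(x_j)_{S^c}\|_2\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
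Suppose first that the set $S=\bigcup_{j\in I}S_j$ has at most $\mu k$ elements. Let $p$ be the first frame of $I$ that ends with a restart. Let $I_0$ and $I_1$ be the parts of $I$ before and after $p$. If there is no such frame, put $I_0=I$ and $I_1=\emptyset$.

\emph{The frames after the restart.} Consider the two recursions on $I_1$, continued without any further restart. Since $t'\mu k\le tk$, Theorem \ref{T1} applies to the first one. It gives $\|\widehat x_j-x_j\|_2\le C_0\varepsilon_j$ for all but $b_1$ frames.

Identity matrices satisfy the cumulative RIP of every order with constant $0$ and any defect. So Theorem \ref{T1} also applies to the second recursion, with the same signals $x_j$. It shows that $U=S\cup V$ has fewer than $\mu^2k$ elements, where $V$ is the final estimate. It also gives
\begin{align}\label{clean}
\|x_j^*-x_j\|_2\le C_0C_0'\,\varepsilon_j\qquad\text{for all but $b_2$ frames of }I_1 .
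\end{align}

As $\mu^2k<tk$, Lemma \ref{count}(1) shows that at most $b$ frames have $\Delta_U(A_j)>3$. At most $b$ frames have $\|z_j\|_2>\varepsilon_j$. Remove these frames and the exceptions in (\ref{clean}). In each remaining frame $x_j^*-x_j$ is supported in $U$, so
$$\|y_j-A_jx_j^*\|_2\le\varepsilon_j+2\|x_j^*-x_j\|_2\le E\varepsilon_j .$$
Hence there are at most $M$ misses. Neither restart condition is ever met on $I_1$, and (\ref{clean}) holds for the actual decoder.

\emph{The frames before the restart.} No frame of $I_0$ ends with a restart. By (\ref{nest}), all outputs $x_j^*$, $j\in I_0$, are therefore supported in one set of size at most $\mu^2k$. Also, at most $M$ frames of $I_0$ are misses.

We thus have two sequences on $I_0$, namely $(x_j)$ and $(x_j^*)$. Each has a common support of size at most $\mu^2k$. Each fits the data to within $E\varepsilon_j$ in all but $M$ frames.

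For the purpose of the proof, start a new run of $\mathcal D(\mu^2k,t',\delta,M)$ on the data $(A_j,y_j)_{j\in I_0}$, with noise levels $E\varepsilon_j$. This run depends only on the data. Since $t'\mu^2k=tk$ and $b\le M$, Theorem \ref{T1} applies to it with either sequence in the role of the true signals. Both sequences are therefore close to its output, and the triangle inequality gives
\begin{align}\label{stale}
\|x_j^*-x_j\|_2\le2C_0E\,\varepsilon_j\qquad\text{for all but $2C_1(M+1)$ frames of }I_0 .
\end{align}
By (\ref{clean}) and (\ref{stale}), the error exceeds $2C_0E\varepsilon_j$ in at most $1+b_2+2C_1(M+1)$ frames of $I$. This number is at most $C'(b+1)$, where $C'$ depends only on $t$ and $\delta$.

\emph{General windows.} Going from left to right, cut $I$ into maximal intervals on which the union of the $S_j$ has at most $\mu k$ elements. If one interval starts at $j_1$ and the next starts at $j_2$, maximality gives
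$$\sum_{j_1<j\le j_2}|S_j\setminus S_{j-1}|>(\mu-1)k .$$
So there are at most $1+D(I)/((\mu-1)k)$ intervals. The case already treated applies to each of them, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Suppose that for some $p,\nu>0$, every $j$ and every $U$ of size $K$,
\begin{align}\label{tail}
\mathbb P\big(\Delta_U(A_j)>\delta+u\big)\le p\,e^{-2\nu u}\qquad(u\ge0).
\end{align}
Integrating the tail gives $\mathbb E\exp(\nu(\Delta_U(A_j)-\delta)_+)\le1+p$. By independence and Markov's inequality, the sum in (\ref{cum}) exceeds $b$ with probability at most $e^{Lp-\nu b}$. There are at most $(eN/K)^K$ sets of size $K$, and $\Delta_U$ increases with $U$. So, with probability at least $1-e^{-\zeta}$, the cumulative RIP of order $K$ holds with
\begin{align}\label{defect}
b=\frac{K\log(eN/K)+Lp+\zeta}{\nu}.
\end{align}

(1) Take $K=3k$, so that $\sqrt{K/n}\le1/2$. By Lemma \ref{rmt}(1), with probability at least $1-2e^{-ns^2/2}$ the eigenvalues of $(A_j)_U^T(A_j)_U$ lie between $\frac45(\frac12-s)_+^2$ and $\frac45(\frac32+s)^2$. In that case
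$$\Delta_U(A_j)\le0.8+2.4s+0.8s^2 .$$
For $s=\sqrt{1+u}/300$ the right side is at most $0.81+u$. Thus (\ref{tail}) holds with $p=2e^{-cn}$ and $\nu=cn/2$, where $c=1/180000$. Now use (\ref{defect}) with $\zeta=n$ and $Lp\le2$.

(2) Take $K=2k$. We have $(A_j)_U^T(A_j)_U-I=\sum_{r=1}^nX_r$ with $X_r=(a_ra_r^T-I)/n$. Here the $a_r$ are independent, $\mathbb Ea_ra_r^T=I$ and $\|a_r\|_2^2\le\Gamma^2K$. So Lemma \ref{rmt}(2) applies with $R=\Gamma^2K/n$. For $s=\frac12+u$ we have
$$\frac{s^2}{2+2s/3}\ge\frac{3s}{14}\ge\frac{1+u}{10}.$$
Thus (\ref{tail}) holds with $p=4k\exp(-n/(20\Gamma^2k))\le1/L$ and $\nu=n/(40\Gamma^2k)$. Now use (\ref{defect}) with $\zeta=k$.

For the last assertion, cut $I$ into at most $1+|I|/L$ windows of length at most $L$. Each of them uses every matrix at most once, so Theorem \ref{T2} applies to it. Add the resulting bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
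(1) We use a volume argument of the kind in \cite{DIPW}. Put $\varepsilon=1/(4C)$, and divide the first $q\ell$ frames into $q$ blocks of length $\ell$. In later frames let the signal and the noise be zero, and keep $S_j$ unchanged.

For each block independently, draw a vector $x$ with a uniformly random support of size $k$ and independent entries $\pm1/\sqrt k$ on it. Use $x_j=x$ throughout the block. Let $y_j$ be a nearest point to $A_jx$ in the lattice $(2\varepsilon/\sqrt n)\mathbb Z^n$. Then $\|z_j\|_2\le\varepsilon$, and the drift is at most $(q-1)k$.

Fix one block and condition on all the others. Since $\mathbb E\|A_jx\|_2^2=\|A_j\|_F^2/N\le2$, the event
$$\Omega=\Big\{\sum_{j\text{ in the block}}\|A_jx\|_2^2\le4\ell\Big\}$$
has probability at least $1/2$. On $\Omega$, the lattice cell around the data of the block lies in the ball of radius $3\sqrt\ell$ in $\R^{n\ell}$. This ball has volume at most $(3\sqrt{2\pi e/n})^{n\ell}$. So the data take at most
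$$\Big(\frac{3\sqrt{2\pi e}}{2\varepsilon}\Big)^{n\ell}\le(25C)^{n\ell}$$
values on $\Omega$.

Fix one of these values. It determines the outputs of the decoder. Suppose that each of two vectors $x,x'$ is within $C\varepsilon=1/4$ of the output in more than half of the block. Then $\|x-x'\|_2\le1/2$, so their supports share at least $k/2$ indices. A random support shares at least $k/2$ indices with a given $k$-set with probability at most $2^k(k/N)^{k/2}$.

Hence the probability that $\Omega$ occurs and fewer than half of the frames in the block are lost is at most
$$(25C)^{n\ell}\Big(\frac{4k}N\Big)^{k/2}\le\Big(\frac{4k}N\Big)^{k/4}\le\frac14 .$$
With probability at least $1/4$, therefore, at least $\ell/2$ frames of the block are lost. The expected total loss is at least $q\ell/8$, and some realization attains it.

(2) Write $U$ as a disjoint union of sets $S$ and $S'$ of size at most $k$. In each of the $m$ frames, rescale $h_j$ so that $\|A_jh_j\|_2\le2\varepsilon_j$ and $\|h_j\|_2>2C\varepsilon_j$. In the other frames put $h_j=0$. Let
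$$x_j=(h_j)_S,\qquad x_j'=-(h_j)_{S'},\qquad y_j=\tfrac12A_j(x_j+x_j').$$
Both sequences fit these data to within $\varepsilon_j$. In each of the $m$ frames, no output is within $C\varepsilon_j$ of both. So at least $m/2$ frames are lost for one of the two sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
The matrix is the one used by Cai and Zhang \cite{CZ}. Put
$$\delta_*=\sqrt{\frac{t-1}t},\qquad\rho=\frac{1-\delta_*}{\delta_*},\qquad m=\Big\lceil\frac k\rho\Big\rceil-1 .$$
Then $\rho\le1$ because $t\ge4/3$, and $\rho m<k$. Partition the $N=k+m$ coordinates into sets $S$ and $F$ of sizes $k$ and $m$. Let
$$x=\mathbf 1_S,\qquad\xi=\mathbf 1_S-\rho\mathbf 1_F,\qquad A=\sqrt{1+\delta_*}\,\Big(I-\frac{\xi\xi^T}{\|\xi\|_2^2}\Big).$$
Every $\lceil tk\rceil$-sparse unit vector $h$ satisfies $(1+\delta_*)(1-\phi)\le\|Ah\|_2^2\le1+\delta_*$, where
$$\phi=\frac{k+\rho^2(\lceil tk\rceil-k)}{k+\rho^2m}\longrightarrow\frac{1+\rho^2(t-1)}{1+\rho}=\frac{2\delta_*}{1+\delta_*}\qquad(k\to\infty).$$
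Hence $\delta_{tk}<\delta_*+\epsilon$ for large $k$.

We show by induction that the weights take one value $w_S$ on $S$ and one value $w_F$ on $F$, with $w_S\ge w_F$ and $w_S>0$. This holds in the first frame. Suppose that it holds in frame $j$.

By symmetry and convexity, (\ref{prog}) has a minimizer of the form $\alpha\mathbf 1_S+\beta\mathbf 1_F$. Since $A\mathbf 1_S=\rho A\mathbf 1_F$, its residual is a multiple of $A\mathbf 1_S$. The multiplier $\lambda_j$ solves the dual problem, so it satisfies (\ref{kkt2}) for every minimizer. It is therefore also a multiple of $A\mathbf 1_S$.

It follows that $v_j$ takes one value $v_S$ on $S$ and one value $v_F$ on $F$. From $A\xi=0$ we get $kv_S=\rho m\,v_F$, and so
$$|v_S|=\frac{\rho m}{k}|v_F|\le\frac{\rho m}k\,w_F<w_S .$$
By (\ref{kkt1}), $\widehat x_j$ vanishes on $S$. Since $|v_S|<w_S$ and $|v_S|\le|v_F|$, the update (\ref{upd}) preserves the induction hypothesis.
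\end{proof}

\end{document}
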